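# Mean Shifts or Autocorrelation? The Exact Value of Metadata for Detecting Many Weak Changepoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a list of likely changepoint times (metadata) can improve detection when mean shifts are numerous and weak. The shifts follow the Bernoulli–normal prior of Li, Lund, and Hewaarachchi, with known hyper-parameters, independent Gaussian errors, and independently documented times. The competing explanation is a Gaussian autoregression of order $p$ with no changepoints and a spectral density bounded above and below. As the regimes become many, long, and individually undetectable, we find the minimax testing risk with exact constants. It depends on the metadata only through the squared correlation $q$ between being documented and being a changepoint. For fixed $p$, perfect metadata is worth only a doubling of the record length. For unrestricted $p$, metadata can change the detection exponent: with $m$ expected changepoints, the critical signal energy per regime is $\min\{m^{-1/4},(mq)^{-1/2}\}$. The lower bound rests on a sharp finite sample bound for the difference in code length between the two explanations.

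## 1 Introduction

A series that stays above its average for a long stretch, and then below it, can be explained by mean shifts or by positive autocorrelation. Climatologists know well that the two are easily confused (Rudnick and Davis 2003; Lund et al. 2007). They also have evidence from outside the series. Station history logs, called metadata, list times at which an instrument was moved or replaced. Such logs omit some shifts and list some events that caused none.

Li, Lund, and Hewaarachchi (2019), henceforth LLH, bring metadata into a Bayesian minimum description length (BMDL) criterion, extending Li and Lund (2015). They prove consistency for finitely many fixed shifts in autoregressive (AR) noise of known order. In that limit, metadata alters the criterion by only $O_P(1)$, and the evidence for its benefit comes from simulation. This leaves open how much any procedure could gain from metadata, and how the gain depends on the AR order.

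We answer both questions for weak shifts drawn from the LLH prior. The task is the least that can be asked of a changepoint method: to decide whether there are any changepoints. Let $\rho$ be the changepoint rate, $m$ the expected number of changepoints, and $\theta$ the signal energy of an average regime. Let $q$ be the squared correlation between the documentation and changepoint indicators. We test shifts in Gaussian white noise against Gaussian AR($p$) noise with a spectral density bounded above and below. If $\rho,\theta\to0$ and $m\to\infty$, the smallest possible sum of error probabilities is $2\Phi(-\Lambda/2)+o(1)$, where

$$
\Lambda^2=\underbrace{\frac{m\theta^2}{2}(1-\rho)^{2p}}_{\Lambda_1^2}+\underbrace{\frac{m\theta^2}{2}\,\frac{q}{2-q}}_{\Lambda_2^2}+\underbrace{\frac{m\theta^4}{12}}_{\Lambda_3^2}. \tag{1}
$$

The three terms come from autocorrelation beyond lag $p$, from the metadata, and from fourth cumulants. The lower bound shows that nothing else in the data is asymptotically useful. Both $p$ and $q$ may vary arbitrarily with the sample size.

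Minimax theory for multiple changepoints mostly concerns changes that can be found one at a time; see Verzelen et al. (2023), Davis and Walther (2026), and, for a bump in dependent noise, Enikeeva et al. (2020). Jacobs and Chen (2026) give a recent algorithm that uses prior information on locations. Liu et al. (2025) study the reverse of our problem, testing for autocorrelation with frequent shifts as the nuisance. We know of no earlier bound on the power available from imperfect metadata.

The closest results are in econometrics. Markov switching means have ARMA autocovariances (Zhang and Stine 2001), and the statistic behind $\Lambda_1$ at $p=0$ is of the type in Andrews and Ploberger (1996). Carrasco et al. (2014) construct optimal tests for switching parameters at shift size $N^{-1/4}$, where $N$ is the sample size. Kasahara and Shimotsu (2018) find contiguous alternatives of size $N^{-1/8}$ by a fourth order expansion, which is needed when the regimes are serially uncorrelated. These two exponents are therefore familiar. However, those analyses have no metadata, and they do not let regime lengths or the null model grow. Elliott and Müller (2006) show that the form of the break process is asymptotically irrelevant when small breaks accumulate like a random walk. With the independent regime means of LLH, information on the break times does matter.

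Our lower bound expresses relative entropy through the excess error of a mismatched filter, an idea from Duncan (1970) and Weissman (2010). The main work is to evaluate that error for the changepoint filter, uniformly over the metadata.

Section 2 describes the model, and Section 3 states the theorems. Section 4 quantifies the value of metadata, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 The Competing Models

### 2.1 Changepoints and metadata

Let $\eta_t=1$ if time $t$ is a changepoint and $\omega_t=1$ if it is documented; otherwise these indicators are zero. The pairs $(\omega_t,\eta_t)$ are iid. Write

$$
\rho=P(\eta_t=1),\qquad a=1-\rho,\qquad r_t=P(\eta_t=1\mid\omega_t),\qquad q=\frac{\operatorname{Var}(r_t)}{\rho a}\in[0,1].
$$

The two values of $r_t$ are the undocumented and documented changepoint rates of LLH. The number $q$ is the squared correlation of $\omega_t$ and $\eta_t$, taken as zero if $\omega_t$ is constant.

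Let $U_0,\xi_t,Z_t$ be iid $\mathrm N(0,1)$, independent of the indicators. The changepoint hypothesis $H_1$ is

$$
X_t=s_{v(t)}+\sigma\left(\sqrt{\nu}\,U_t+Z_t\right),\qquad U_t=(1-\eta_t)U_{t-1}+\eta_t\xi_t. \tag{2}
$$

Here, $v(t)$ is the season of time $t$ in a cycle of fixed period $T$. The seasonal means $s_1,\dots,s_T$ and the scale $\sigma>0$ are unknown. As in LLH, the regime means are independent $\mathrm N(0,\nu\sigma^2)$ variables. We observe $(X_t,\omega_t)$ for $t=1,\dots,N$, and set

$$
m=N\rho,\qquad \theta=\nu/\rho .
$$

LLH fix the first regime mean at zero. This changes the law in (2) by at most $\theta/2$ in Kullback–Leibler (KL) divergence, so Theorem 1 holds under either convention.

### 2.2 Autocorrelation without changepoints

Fix $K>1$. Under the null hypothesis $H_0(p)$, $X_t=s_{v(t)}+\epsilon_t$, where $\{\epsilon_t\}$ is a zero mean causal Gaussian AR process of order at most $p$. Its spectral density $f$ is unknown and satisfies $\sup f\le K\inf f$. When $p=\infty$, every stationary Gaussian process with such a spectral density is allowed, and $a^{p}=0$. The metadata has the same law as under $H_1$ and is independent of the series. Spectral densities are scaled so that unit white noise has $f=1$.

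The minimax risk is

$$
R_N=\inf_{\text{tests}}\Big\{\sup_{H_0(p)}\Pr(\text{reject})+\sup_{H_1}\Pr(\text{accept})\Big\}.
$$

Tests may use $p$, $\nu$, and the law of $(\omega_t,\eta_t)$.

## 3 Asymptotic Limits of Detection

**Theorem 1 (Exact minimax risk).** *Suppose that $\rho\to0$, $\theta\to0$, and $m\to\infty$ as $N\to\infty$. Let $p\in\{0,1,\dots,\infty\}$ and $q\in[0,1]$ depend on $N$ in any way. Then, with $\Lambda$ as in (1),*

$$
R_N=2\Phi(-\Lambda/2)+o(1).
$$

Every changepoint estimator gives a test, which rejects when some changepoint is flagged. Hence, when $\Lambda$ is bounded, no choice of penalty, prior, or search algorithm estimates the number of changepoints consistently under both hypotheses. This is so although the true number is zero under one and diverges under the other. The lower bound persists if $H_1$ is enlarged to allow AR errors or unknown hyper-parameters.

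The lower bound comes from an explicit pair of models. Let $P$ be the law of the observations under (2) with zero seasonal means and $\sigma=1$. Under $P$, the series has autocovariance $\mathbf 1(h=0)+\nu a^{|h|}$. Let $Q_\infty$ be the null law whose series is Gaussian with this autocovariance; it is an ARMA(1,1) process. For finite $p$, let $Q_p$ be the Gaussian AR($p$) null law that matches these autocovariances through lag $p$. Write $f_p$ for the spectral density of $Q_p$.

**Theorem 2 (Code length bound).** *There are absolute constants $c,C>0$ with the following property. For all $\rho,\theta\in(0,c]$ and all $N$, $p$, and $q$, we have $\sup|f_p-1|\le C\theta$ and*

$$
\mathrm{KL}(P\,\|\,Q_p)\le\frac{\Lambda^2}{2}\left\{1+C\left(\sqrt\theta+\sqrt\rho+\frac1m\right)\right\}.
$$

In MDL terms, data with about $m$ changepoints can be encoded by a model with none, at an expected extra cost of about $\Lambda^2/2$ or less. By Theorem 1 and its proof, none of the three constants in (1) can be lowered.

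Theorem 2 also covers a small fixed $\rho$. For $p=\infty$, its KL bound extends to correlated errors. Suppose that $Z_t$ is replaced by stationary Gaussian noise with spectral density at least one, and $Q_\infty$ by the Gaussian law with the new autocovariance. This amounts to adding the same independent noise under both laws, which cannot increase their divergence.

## 4 The Value of Metadata

The law of the series alone does not depend on $q$, so discarding the metadata amounts to setting $q=0$. Since $\Lambda^2$ is proportional to $N$, a ratio of two values of $\Lambda^2$ is a ratio of equally informative record lengths.

**Corollary 1.** *Under the assumptions of Theorem 1, $R_N\to0$ if and only if*

$$
\theta\big/\min\left\{m^{-1/2}a^{-p},\ (mq)^{-1/2},\ m^{-1/4}\right\}\longrightarrow\infty .
$$

*Using the metadata has the same asymptotic effect on the risk as multiplying the record length by*

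$$
1+\frac{q}{(2-q)(a^{2p}+\theta^2/6)}. \tag{3}
$$

When $p$ is fixed, as in LLH, or more generally when $p\rho\to0$, the factor (3) is asymptotic to $2/(2-q)$. Knowing every changepoint time exactly is then worth a factor of two.

When $p=\infty$, the factor is $1+6q/\{(2-q)\theta^2\}$, which is unbounded. Without metadata, the critical energy rises from $m^{-1/2}$ to $m^{-1/4}$. Metadata improves the latter rate exactly when $q\sqrt m\to\infty$, and any fixed $q>0$ restores the rate $m^{-1/2}$. For example, at $\theta=0.1$ and $q=1/4$, the factor (3) is about $1.14$ for small $p\rho$ and about $87$ for $p=\infty$. For weak shifts, the main use of metadata is thus to rule out autocorrelation.

The quantity $q$ is easy to elicit. If $d=P(\omega_t=1)$, then

$$
q=\frac{\{P(\eta_t=1\mid\omega_t=1)-\rho\}\{P(\omega_t=1\mid\eta_t=1)-d\}}{(1-\rho)(1-d)}.
$$

For a sparse and informative log, this is roughly the fraction of entries that are shifts times the fraction of shifts that are entered. The Tuscaloosa record in LLH has five documented times in 1368 months. Their default prior mean rates, $1/240$ and $1/48$, correspond to $q\approx2.4\times10^{-4}$. Their bivariate fit with metadata has three changepoints, all documented, which corresponds to $q\approx0.6$. These values only illustrate the scale of $q$, as that record has a few large shifts.

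## 5 Discussion

The exact risk in Theorem 1 is for a univariate series with independent Gaussian errors under $H_1$, iid documentation, and $\theta\to0$. For correlated errors under $H_1$, only the lower bounds in Section 3 are proved. Our test adapts to the seasonal means, the scale, and the null autocorrelation, but it uses the hyper-parameters of the changepoint prior. We do not determine the cost of adapting to those, and we do not claim that the BMDL attains the bound. A natural next case is the bivariate model of LLH, where each component acts as noisy metadata for the other.

## References

Andrews, D. W. K. and Ploberger, W. (1996), "Testing for Serial Correlation Against an ARMA(1,1) Process," *Journal of the American Statistical Association*, 91, 1331–1342.

Cai, T. T. and Low, M. G. (2011), "Testing Composite Hypotheses, Hermite Polynomials and Optimal Estimation of a Nonsmooth Functional," *Annals of Statistics*, 39, 1012–1041.

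Carrasco, M., Hu, L., and Ploberger, W. (2014), "Optimal Test for Markov Switching Parameters," *Econometrica*, 82, 765–784.

Chatterjee, S. (2009), "Fluctuations of Eigenvalues and Second Order Poincaré Inequalities," *Probability Theory and Related Fields*, 143, 1–40.

Davis, L. and Walther, G. (2026), "An Optimal False Discovery Rate Controlling Procedure for Changepoint Detection," arXiv:2608.00219.

Duncan, T. E. (1970), "On the Calculation of Mutual Information," *SIAM Journal on Applied Mathematics*, 19, 215–220.

Elliott, G. and Müller, U. K. (2006), "Efficient Tests for General Persistent Time Variation in Regression Coefficients," *Review of Economic Studies*, 73, 907–940.

Enikeeva, F., Munk, A., Pohlmann, M., and Werner, F. (2020), "Bump Detection in the Presence of Dependency: Does It Ease or Does It Load?" *Bernoulli*, 26; arXiv:1906.08017.

Jacobs, J. and Chen, S. (2026), "Pi-Change: A Prior-Informed Multiple Change Point Detection Algorithm," arXiv:2605.01003.

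Kasahara, H. and Shimotsu, K. (2018), "Testing the Number of Regimes in Markov Regime Switching Models," arXiv:1801.06862.

Li, Y. and Lund, R. (2015), "Multiple Changepoint Detection Using Metadata," *Journal of Climate*, 28, 4199–4216.

Li, Y., Lund, R., and Hewaarachchi, A. (2019), "Multiple Changepoint Detection with Partial Information on Changepoint Times," *Electronic Journal of Statistics*, 13; arXiv:1511.07238.

Liu, Z., Hao, N., Niu, Y. S., Xiao, H., and Ding, H. (2025), "Autocorrelation Test under Frequent Mean Shifts," arXiv:2510.21047.

Lund, R., Wang, X., Lu, Q., Reeves, J., Gallagher, C., and Feng, Y. (2007), "Changepoint Detection in Periodic and Autocorrelated Time Series," *Journal of Climate*, 20, 5178–5190.

Rio, E. (2009), "Moment Inequalities for Sums of Dependent Random Variables under Projective Conditions," *Journal of Theoretical Probability*, 22, 146–163.

Rudnick, D. L. and Davis, R. E. (2003), "Red Noise and Regime Shifts," *Deep-Sea Research I*, 50, 691–699.

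Verzelen, N., Fromont, M., Lerasle, M., and Reynaud-Bouret, P. (2023), "Optimal Change-Point Detection and Localization," *Annals of Statistics*, 51; arXiv:2010.11470.

Weissman, T. (2010), "The Relationship Between Causal and Noncausal Mismatched Estimation in Continuous-Time AWGN Channels," *IEEE Transactions on Information Theory*, 56, 4256–4273.

Zhang, J. and Stine, R. A. (2001), "Autocovariance Structure of Markov Regime Switching Models and Model Selection," *Journal of Time Series Analysis*, 22, 107–124.

## Appendix A: Theoretical Results and Proofs

Sections A.1–A.3 prove Theorem 2 by comparing the linear and optimal predictors of $U_t$. Sections A.4 and A.5 construct a matching test, and Section A.6 proves Theorem 1. Integrals over frequency are with respect to $dx/(2\pi)$ on $[-\pi,\pi]$.

### A.1 The linear filter and the null models

Under $P$, let $L_t$ be the best linear predictor of $U_t$ from $X_1,\dots,X_{t-1}$, and let $\Pi_t$ be its mean squared error. The Kalman recursions start from $L_1=0$ and $\Pi_1=1$, and read

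$$
L_{t+1}=a\{L_t+G_t(X_t-\sqrt\nu L_t)\},\qquad G_t=\frac{\sqrt\nu\,\Pi_t}{1+\nu\Pi_t},\qquad \Pi_{t+1}=\frac{a^2\Pi_t}{1+\nu\Pi_t}+1-a^2. \tag{4}
$$

Under $Q_\infty$, the law of $X_t$ given the past is $\mathrm N(\sqrt\nu L_t,1+\nu\Pi_t)$.

The sequence $\Pi_t$ decreases to a limit $\Pi_\infty$. Its recursion is $a^2$-Lipschitz and gives $1-\Pi_{t+1}\le a^2(1-\Pi_t+\nu)$. Hence,

$$
0\le1-\Pi_t\le\frac{a^2\nu}{1-a^2}\le\frac\theta2,\qquad \Pi_{p+1}-\Pi_\infty\le\frac{a^{2p}\theta}{2}. \tag{5}
$$

**Lemma 1.** *If $\theta\le1/2$, then for every $p$, $\sup|f_p-1|\le C\theta$,*

$$
\mathrm{KL}(P\|Q_p)\le \mathrm{KL}(P\|Q_\infty)+\frac{\Lambda_1^2}{2},\qquad\text{and}\qquad \int(f_p-f_\infty)^2\le \frac{C\Lambda_1^2}{N}.
$$

*Proof.* Since $f_\infty(x)=1+\nu\sum_ka^{|k|}e^{ikx}$ lies in $[1,1+2\theta]$, we may assume $p<\infty$. The one-step predictor of $Q_p$ is $\sqrt\nu L_{p+1}$, and its innovation variance is $1+\nu\Pi_{p+1}$. By (4), its lag $j$ coefficient lies in $[0,\nu a^j]$. These coefficients sum to at most $\theta$, which proves the first claim.

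The function $\log(dQ_\infty/dQ_p)$ is quadratic in the series, so it has the same mean under $P$ and $Q_\infty$. By (5),

$$
\mathrm{KL}(P\|Q_p)-\mathrm{KL}(P\|Q_\infty)=\frac12\sum_{t=p+2}^N\log\frac{1+\nu\Pi_{p+1}}{1+\nu\Pi_t}\le\frac{N\nu\theta a^{2p}}4=\frac{\Lambda_1^2}{2}.
$$

Finally, $\int f_\infty/f_p=1$ because the autocovariances agree through lag $p$. Kolmogorov's formula for the innovation variance gives

$$
\int\left(\frac{f_\infty}{f_p}-1-\log\frac{f_\infty}{f_p}\right)=\log\frac{1+\nu\Pi_{p+1}}{1+\nu\Pi_\infty}\le\frac{\Lambda_1^2}{N}.
$$

Both densities are bounded above and below, so the last claim follows. ∎

### A.2 Asymptotic behavior of the optimal filter

We work under $P$ and put $\varepsilon=\sqrt\theta+\sqrt\rho$. In this section and the next, a random variable is $O(b)$ if its $L^k$ norm is at most $C_kb$, uniformly in $t$, once $\rho$ and $\theta$ are small enough in terms of $k$. Only finitely many $k$ are used, so the final constants are absolute.

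Let $\mathcal F_t=\sigma(X_1,\dots,X_{t-1},\omega_1,\dots,\omega_t)$. Let $\pi_t$ be the law of $U_t$ given $\mathcal F_t$, with mean $A_t$, variance $V_t$, and third central moment $\kappa_t$. Put $I_t=X_t-\sqrt\nu A_t$. For a polynomial $g$, define

$$
\Delta_tg=E\{g(U_t)\mid\mathcal F_t,X_t\}-E\{g(U_t)\mid\mathcal F_t\}.
$$

This has mean zero given $\mathcal F_t$. We write $\Delta A_t$ when $g(u)=u$.

**Lemma 2.** *For each fixed polynomial $g$,*

$$
\Delta_tg=\sqrt\nu\operatorname{Cov}\{g(U_t),U_t\mid\mathcal F_t\}X_t+O(\nu), \tag{6}
$$

$$
\Delta A_t=\sqrt\nu\,V_tI_t+\tfrac12\nu\kappa_t(X_t^2-1)+O(\nu^{3/2}). \tag{7}
$$

*Proof.* For $0\le b\le\sqrt\nu$, let $\psi(b)$ be the mean of $g$ under the probability measure proportional to $\exp(buX_t-b^2u^2/2)\pi_t(du)$. By Bayes' formula, $\Delta_tg=\psi(\sqrt\nu)-\psi(0)$. Differentiation gives $\psi'(0)=\operatorname{Cov}\{g(U_t),U_t\mid\mathcal F_t\}X_t$. For $g(u)=u$, it gives $\psi''(0)=\kappa_t(X_t^2-1)-2A_tV_t$.

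It remains to bound the Taylor remainders. Put $J_j(b)=\int u^j\exp(buX_t-b^2u^2/2)\pi_t(du)$. The first three derivatives of $\psi$ are fixed polynomials in $b$, $X_t$, and finitely many ratios $J_j/J_0$. Using Jensen's inequality for $1/J_0$, we have

$$
|J_j(b)|+\frac1{J_0(b)}\le e^{\sqrt\nu X_t^2/2}\int(1+|u|^j)e^{\sqrt\nu u^2}\pi_t(du).
$$

Now $X_t\sim\mathrm N(0,1+\nu)$ and $E\pi_t=\mathrm N(0,1)$. By the Hölder and Jensen inequalities, the right side is $O(1)$. ∎

Let $\mathrm{He}_j$ be the monic Hermite polynomials, and put $M_{j,t}=E\{\mathrm{He}_j(U_t)\mid\mathcal F_t\}$. Thus, $M_{1,t}=A_t$. A new regime has a standard normal level, so for $j\ge1$,

$$
M_{j,1}=0,\qquad M_{j,t+1}=(1-r_{t+1})(M_{j,t}+\Delta_t\mathrm{He}_j). \tag{8}
$$

The two factors on the right are independent.

**Lemma 3.** *We have $A_t=O(\sqrt\theta)$. Each of $M_{2,t}$, $M_{3,t}$, $V_t-1$, and $\kappa_t$ is $O(\theta)$.*

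*Proof.* If $k\ge2$ and $E(Y'\mid Y)=0$, then $\|Y+Y'\|_k^2\le\|Y\|_k^2+(k-1)\|Y'\|_k^2$ (Rio 2009). Also, $\|1-r_t\|_k^2\le a^{2/k}\le1-2\rho/k$. Therefore, (8) gives

$$
\sup_t\|M_{j,t}\|_k\le k\rho^{-1/2}\sup_t\|\Delta_t\mathrm{He}_j\|_k. \tag{9}
$$

By (6), $\Delta_t\mathrm{He}_j=O(\sqrt\nu)$. Thus, $M_{j,t}=O(\sqrt\theta)$ for $1\le j\le4$. The Hermite recurrence gives

$$
\operatorname{Cov}\{\mathrm{He}_j(U_t),U_t\mid\mathcal F_t\}=M_{j+1,t}+jM_{j-1,t}-A_tM_{j,t}. \tag{10}
$$

For $j=2,3$, this is $O(\sqrt\theta)$, so (6) improves to $\Delta_t\mathrm{He}_j=O(\sqrt{\nu\theta})$. Applying (9) again gives $M_{j,t}=O(\theta)$ for these $j$. Finally, $V_t=1+M_{2,t}-A_t^2$ and $\kappa_t=M_{3,t}-3A_tM_{2,t}+2A_t^3$. ∎

For a Gaussian signal, $V_t$ would be deterministic. Its fluctuation produces the term $\Lambda_3^2$.

**Lemma 4.** $\operatorname{Var}(V_t)=\theta^2\{1/6+O(\varepsilon+q+a^t)\}$.

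*Proof.* Put $x_t=A_t/\sqrt\theta$ and $y_t=M_{2,t}/\theta$. Both are $O(1)$, and $Ey_t=0$. By (6), (8), (10), and Lemma 3,

$$
(x_{t+1},y_{t+1})=(1-r_{t+1})(x_t+\Delta x_t,\ y_t+\Delta y_t),
$$

where the increments have mean zero given $\mathcal F_t$ and satisfy

$$
\Delta x_t=\sqrt\rho\,\{Z_t+O(\varepsilon)\},\qquad \Delta y_t=\sqrt\rho\,\{2x_tZ_t+O(\varepsilon)\}.
$$

Let $F(x,y)$ be a monomial of degree $j\in\{2,3,4\}$. We have $E(1-r_t)^j=1-j\rho+O\{\rho(q+\rho)\}$, and $Z_t$ is independent of $\mathcal F_t$. Expanding $F$ gives

$$
EF(x_{t+1},y_{t+1})=(1-j\rho)EF(x_t,y_t)+\rho E(\mathcal LF)(x_t,y_t)+O\{\rho(\varepsilon+q)\},
$$

where $\mathcal LF=\frac12F_{xx}+2xF_{xy}+2x^2F_{yy}$.

Suppose that $E(\mathcal LF)(x_t,y_t)=b+O(\varepsilon+q+a^t)$ for a constant $b$. Since $\rho\sum_{s<t}(1-2\rho)^{t-1-s}a^s\le a^t$, solving the recursion gives $EF(x_t,y_t)=b/j+O(\varepsilon+q+a^t)$. We apply this to the following rows in order.

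| $F$ | $\mathcal LF$ | $b/j$ |
|---|---|---|
| $x^2$ | $1$ | $1/2$ |
| $x^4$ | $6x^2$ | $3/4$ |
| $y^2$ | $4x^2$ | $1$ |
| $x^2y$ | $y+4x^2$ | $2/3$ |

Now $V_t=1+\theta(y_t-x_t^2)$. Up to the stated error, $\operatorname{Var}(y_t-x_t^2)=1-\frac43+\frac34-\frac14=\frac16$. ∎

**Proposition 1.** *The difference $D_t=A_t-L_t$ satisfies*

$$
\nu\sum_{t=1}^NED_t^2\le(\Lambda_2^2+\Lambda_3^2)\{1+C(\varepsilon+1/m)\}.
$$

*Proof.* Let $\tilde A_t=A_t+\Delta A_t$. By (4) and (8), $D_1=0$ and

$$
D_{t+1}=\frac{aD_t}{1+\nu\Pi_t}+a(\Delta A_t-G_tI_t)-(r_{t+1}-\rho)\tilde A_t .
$$

The three terms are orthogonal, so

$$
ED_{t+1}^2\le a^2ED_t^2+E(\Delta A_t-G_tI_t)^2+q\rho E\tilde A_t^2. \tag{11}
$$

For the last term, (7), (8), and Lemma 3 give $E\tilde A_t^2\le EA_t^2+\nu(1+C\varepsilon)$ and $EA_{t+1}^2=(a^2+q\rho a)E\tilde A_t^2$. Since $1-a^2-q\rho a\ge\rho(2-q-\rho)$,

$$
E\tilde A_t^2\le\frac{\theta(1+C\varepsilon)}{2-q}. \tag{12}
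$$

For the middle term, (7) gives $\Delta A_t-G_tI_t=\sqrt\nu(V_t-\Pi_t)I_t+O(\nu\theta+\nu^{3/2})$. Moreover, $V_t-\Pi_t=O(\theta)$ and $E(I_t^2\mid\mathcal F_t)=1+\nu V_t$. Hence,

$$
E(\Delta A_t-G_tI_t)^2\le\nu\{E(V_t-\Pi_t)^2+C\varepsilon\theta^2\}. \tag{13}
$$

Using only $V_t-\Pi_t=O(\theta)$ in (11)–(13) yields $ED_t^2\le C(\theta^3+q\theta)$. Because $L_t$ is $\mathcal F_t$-measurable, $\Pi_t=EV_t+ED_t^2$. Lemma 4 now gives

$$
E(V_t-\Pi_t)^2=\operatorname{Var}(V_t)+(ED_t^2)^2\le\theta^2\{1/6+C(\varepsilon+q+a^t)\}.
$$

Substitute this into (11)–(13), and use $q\theta^3\le\varepsilon q\theta$, to get

$$
ED_{t+1}^2\le a^2ED_t^2+\rho\left(\frac{\theta^3}6+\frac{q\theta}{2-q}\right)(1+C\varepsilon)+C\rho\theta^3a^t .
$$

Summing over $t$, with $1-a^2=\rho(2-\rho)$, $\sum_ta^t\le N/m$, and $N\nu=m\theta$, completes the proof. ∎

### A.3 A proof of Theorem 2

Let $g_1$ be the density of $I_t$ given $\mathcal F_t$, and let $g_0$ be the $\mathrm N(0,1+\nu\Pi_t)$ density. Under both $P$ and $Q_\infty$, $\omega_t$ is independent of the past and has the same law. Since $g_1$ has mean zero, the chain rule gives

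$$
\mathrm{KL}(P\|Q_\infty)=\sum_{t=1}^N\left\{\frac{\nu ED_t^2}{2(1+\nu\Pi_t)}+E\,\mathrm{KL}(g_1\|g_0)\right\}. \tag{14}
$$

We bound the last term by a Hermite expansion of normal mixtures, as in Cai and Low (2011). Let $d_j$ be the $j$th central moment of $\pi_t$ minus that of $\mathrm N(0,\Pi_t)$, and let $\varphi$ be the standard normal density. Then $(g_1-g_0)/\varphi=\sum_j\nu^{j/2}d_j\mathrm{He}_j/j!$ and $g_0\ge\varphi/\sqrt2$. Therefore,

$$
\mathrm{KL}(g_1\|g_0)\le\int_{\mathbb R}\frac{(g_1-g_0)^2}{g_0}\le\sqrt2\sum_{j\ge2}\frac{\nu^jd_j^2}{j!}.
$$

Both $d_2=V_t-\Pi_t$ and $d_3=\kappa_t$ are $O(\theta)$. For every $j$, Jensen's inequality gives $Ed_j^2\le4^{j+1}EU_t^{2j}\le4\cdot8^jj!$, which also justifies the expansion for small $\nu$. Thus, $E\,\mathrm{KL}(g_1\|g_0)\le C(\nu^2\theta^2+\nu^4)\le C\rho^2\theta^4$. These terms contribute at most $C\rho\Lambda_3^2$ to (14). Proposition 1 and Lemma 1 finish the proof. ∎

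### A.4 A test statistic and its asymptotic behavior

In this section and the next, assume the conditions of Theorem 1. Assume also that $\Lambda_i\to\lambda_i<\infty$ for each $i$, with $\lambda^2=\sum_i\lambda_i^2>0$. Then $\theta=O(m^{-1/4})$. If $\lambda_1>0$, then eventually $p\le\rho^{-1}\log m$. If $\lambda_2>0$, then $mq\to\infty$.

Fix an integer $J\ge2$ and put $\delta=1/J$. Choose a multiple $\ell$ of $T$ with $\rho\ell\to\delta$. Divide time into *bins* of length $\ell$, and group the bins into *blocks* of $J^2$ bins. After discarding $o(N)$ observations, there are $n\sim m/\delta$ bins, all in complete blocks. Constants may depend on $J$, $K$, $T$, and the $\lambda_i$, except in $O(\delta)$ terms.

For now, suppose that the seasonal means are zero and that $\operatorname{Var}(X_t)=1+\nu$. This holds under $P$ and $Q_p$, and Section A.5 removes the assumption. Null spectral densities then lie in $[1/K,2K]$. Define

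$$
Y_j=\ell^{-1/2}\sum_{t\in\text{bin }j}X_t .
$$

Let $\Gamma^*$ be the covariance matrix of $Y$ under $P$, with entries $\gamma^*(|i-j|)$.

For a covariance matrix $\Gamma$, the Wick products are $[y_iy_j]_\Gamma=y_iy_j-\Gamma_{ij}$ and

$$
[y_iy_jy_ky_l]_\Gamma=y_iy_jy_ky_l-\sum_{(6)}\Gamma_{ij}y_ky_l+\sum_{(3)}\Gamma_{ij}\Gamma_{kl}.
$$

The sums run over the six pairs and the three pairings of the indices.

We use three sets of weights.

- Put $h_0=\lceil p/\ell\rceil$ and $b_h=e^{-\delta(h-h_0)}$ for $h_0<h\le h_0+J^2$.
- For bins $i<j$ in one block, put $w_{ij}=\prod_t(1-r_t)-a^{(j-i-1)\ell}$, where $t$ runs over the bins strictly between $i$ and $j$. Put $\tau^2=\sum Ew_{ij}^2$.
- For bins $i<j<k<l$ in one block, put $c_{ijkl}=c\{\delta(j-i),\delta(k-j),\delta(l-k)\}$, where $c(u_1,u_2,u_3)=2e^{-u_1-u_3}(e^{-u_2}-e^{-2u_2})$.

With sums over all admissible indices, define

$$
S_1=\frac{\sum b_hY_jY_{j+h}}{(n\sum b_h^2)^{1/2}},\qquad S_2=\frac{\sum w_{ij}Y_iY_j}{\tau},\qquad S_3=\frac{\sum c_{ijkl}[Y_iY_jY_kY_l]_{\Gamma^*}}{(\sum c_{ijkl}^2)^{1/2}}.
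$$

The test statistic is $S=\sum_i\lambda_iS_i/\lambda$. Terms with $\lambda_i=0$ are omitted throughout.

**Lemma 5.** $\lim_{J\to\infty}\limsup_{N\to\infty}|E_PS-\lambda|=0$.

*Proof.* Write $\approx$ when a ratio tends to one as $N\to\infty$ and then $J\to\infty$. Note that $\nu\ell\sim\theta\delta$, and that each $E_PS_i$ is nonnegative.

For $S_1$, $\gamma^*(h)=\theta\delta a^pb_h\{1+O(\delta)+o(1)\}$ and $h_0=O(\log m)$. Hence, $(E_PS_1)^2\approx m\theta^2a^{2p}\,\delta\sum b_h^2\approx\Lambda_1^2$.

For $S_2$, let $k=j-i-1\ge1$. Uniformly in $q\in(0,1]$,

$$
Ew_{ij}^2=(a^2+q\rho a)^{k\ell}-a^{2k\ell}\sim e^{-2k\delta}(e^{qk\delta}-1).
$$

In particular, $\tau^2$ is of order $mq$. For $s<t$, we have $E(U_sU_t\mid\omega)=\prod_{u=s+1}^t(1-r_u)$, and the $r_u$ are independent. Thus, $E_P(w_{ij}Y_iY_j)=\theta\delta Ew_{ij}^2\{1+O(\delta)+o(1)\}$, and

$$
(E_PS_2)^2\approx\theta^2\delta^2\tau^2\approx m\theta^2\int_0^\infty e^{-2u}(e^{qu}-1)\,du=\Lambda_2^2 .
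$$

The Riemann approximation is uniform in $q$: after division by $q$, the integrand and its derivative are bounded by $C(1+u)e^{-u}$.

For $S_3$, take four ordered times with gaps $g_1,g_2,g_3$. Conditioning on which gaps contain a changepoint shows that the product of the four values of $U$ has mean $a^{g_1+g_3}(1+2a^{g_2})$. Their joint cumulant is therefore $2a^{g_1+g_3}(a^{g_2}-a^{2g_2})$. The mean of $[Y_iY_jY_kY_l]_{\Gamma^*}$ is the joint cumulant of its arguments, which equals

$$
(\nu\ell)^2\{c_{ijkl}+O(\delta)e^{-\delta(l-i)}+o(1)\}.
$$

It follows that

$$
(E_PS_3)^2\approx m\theta^4\int_{[0,\infty)^3}c^2=m\theta^4\left(\frac12-\frac23+\frac14\right)=\Lambda_3^2. \qquad ∎
$$

Let $S^\Gamma$ be obtained from $S$ by replacing each product $Y_iY_j$ in $S_1$ and $S_2$, and each Wick product in $S_3$, by the Wick product relative to $\Gamma$.

**Lemma 6.** *Let $Y\sim\mathrm N(0,\Gamma)$ be independent of $\omega$. Suppose that $Y$ is part of a stationary series with autocovariance $\gamma$ and a uniformly bounded spectral density. Assume one of the following:*

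*(a) $\sum_h\{\gamma(h)-\mathbf 1(h=0)\}^2\to0$;*

*(b) $\lambda_1=0$ and $\max_{0\le h<n}(1-h/n)|\gamma(h)-\mathbf 1(h=0)|\to0$.*

*Then $S^\Gamma$ converges in law to $\mathrm N(0,1)$.*

*Proof.* Given $\omega$, the quadratic and quartic parts of $S^\Gamma$ are centered and orthogonal. In both cases, the covariance matrix of one block tends to the identity.

By Wick's formula, pairs of terms from the same block contribute $1+o(1)$ to the variance of $S_3^\Gamma$. Pairs from different blocks contribute at most $C\sum_{h=1}^{n-1}(1-h/n)\gamma(h)^4$. This tends to zero in both cases, since $\sum_h\gamma(h)^2\le C$.

Write $S_i=Y'W_iY$ for $i=1,2$, with $W_i$ symmetric, and let $W=(\lambda_1W_1+\lambda_2W_2)/\lambda$. Clearly, $2\operatorname{tr}W_1^2\to1$. The weights $w_{ij}$ are centered, bounded by one, and independent across blocks. Hence, $2\operatorname{tr}W_2^2$ has mean one and variance $O(\tau^{-2})$, while $\operatorname{tr}(W_1W_2)$ has mean zero and variance $O(1/n)$. So $2\operatorname{tr}W^2\to(\lambda_1^2+\lambda_2^2)/\lambda^2$ in probability.

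The conditional variance of the quadratic part is $2\operatorname{tr}(W\Gamma W\Gamma)$. We show that it has the same limit.

In case (a), each row of $W$ has $O(1)$ nonzero entries. In the Frobenius norm,

$$
\|W(\Gamma-\mathbf I)\|_F^2\le C\|W\|_F^2\sum_h\{\gamma(h)-\mathbf 1(h=0)\}^2=o_P(1),
$$

which suffices.

In case (b), $W$ is block diagonal, with independent centered blocks $W_{(i)}$ such that $E\|W_{(i)}\|_F^2=O(1/n)$. The diagonal blocks of $\Gamma$ contribute $2\operatorname{tr}W^2+o_P(1)$. The terms $\operatorname{tr}(W_{(i)}\Gamma_{(ij)}W_{(j)}\Gamma_{(ji)})$ with $i<j$ are centered and uncorrelated. Their total variance is at most $Cn^{-2}\sum_{i,j}\|\Gamma_{(ij)}\|_F^4=O(1/n)$.

Thus, $\operatorname{Var}(S^\Gamma\mid\omega)\to1$ in probability. For a polynomial $g$, Theorem 2.2 of Chatterjee (2009) bounds the total variation distance between $g(Y)$ and the normal law with the same mean and variance by

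$$
\frac{2\sqrt5\,\|\Gamma\|_{\rm op}^{3/2}\,(E\|\nabla g\|^4)^{1/4}\,(E\|\nabla^2g\|_{\rm op}^4)^{1/4}}{\operatorname{Var}g(Y)}.
$$

Apply this given $\omega$. The gradient factor is at most $C(1+\|W\|_F)=O_P(1)$. The Hessian of the quartic part is block diagonal, with norm at most $Cn^{-1/2}(1+\max_jY_j^2)$. Also, $\|W_1\|_{\rm op}\le Cn^{-1/2}$ and $\|W_2\|_{\rm op}\le C/\tau$. The Hessian factor therefore tends to zero. ∎

**Lemma 7.** *Under $P$, $S-E_PS$ converges in law to $\mathrm N(0,1)$.*

*Proof.* Write $Y=\zeta+\bar Z$, where $\zeta$ is the binned signal and $\bar Z\sim\mathrm N(0,\mathbf I)$ is independent of $(\zeta,\omega)$. Given $\omega$, each $U_t$ is standard normal, so $E(\zeta_j^{2k}\mid\omega)\le C_k\theta^k$. The off-diagonal entries of $\Gamma^*$ are $O(\theta)$.

Expand each $S_i$ as a multilinear polynomial in $\bar Z$. The top degree terms of the $S_i$ together form $S^{\mathbf I}$ evaluated at $\bar Z$, which is asymptotically $\mathrm N(0,1)$ by Lemma 6. Among the other nonconstant terms, distinct monomials are orthogonal and each occurs $O(1)$ times. Their sum has second moment $O(\theta)$.

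The constant term is $E(S\mid\zeta,\omega)$. Consider one function of $(\omega_t,U_t)_{t\le t_0}$ and another of $(\omega_t,U_t)_{t>t_0+g}$. Their marginal laws do not depend on whether $(t_0,t_0+g]$ contains a changepoint, and they are independent given that it does. Their correlation is therefore at most $a^g$ in absolute value. Each summand of $E(S\mid\zeta,\omega)$ spans $O(\log m)$ bins, each bin is the leftmost bin of $O(1)$ summands, and the variances of the summands add up to $O(\theta^2)$. Hence, $\operatorname{Var}E(S\mid\zeta,\omega)=O(\theta^2\log m)\to0$. ∎

### A.5 Uniform behavior under the null hypothesis

The statistic $S$ need only be calibrated for null laws whose second moments are near those of $P$. All other null laws will be screened out.

Let $F_\ell(x)=\ell^{-1}|\sum_{t=1}^\ell e^{itx}|^2$ and $\|g\|_\ell^2=\int g^2F_\ell$. A null law $Q$ with spectral density $f$ gives $Y$ the autocovariance

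$$
\gamma(h)=\int f\psi_h,\qquad \psi_h(x)=F_\ell(x)\cos(h\ell x).
$$

Define

$$
\mathcal D(Q)=\begin{cases}\|f-f_\infty\|_\ell,&\lambda_1>0,\\ \max_{0\le h<n}(1-h/n)|\gamma(h)-\gamma^*(h)|,&\lambda_1=0.\end{cases}
$$

The functions $e^{ih\ell x}$, $h\in\mathbb Z$, are orthonormal for the weight $F_\ell$. By Bessel's inequality,

$$
\sum_h\{\gamma(h)-\gamma^*(h)\}^2\le\|f-f_\infty\|_\ell^2,\qquad \sum_h\{\gamma^*(h)-\mathbf 1(h=0)\}^2\le4\theta^2. \tag{15}
$$

Since $F_\ell\le\ell$, Lemma 1 and (15) give $\mathcal D(Q_p)=O(m^{-1/2})$ in both cases.

**Lemma 8.** *Under any sequence of null laws with $\mathcal D(Q)\le2m^{-1/3}$, $S$ converges in law to $\mathrm N(0,1)$.*

*Proof.* By (15), Lemma 6 applies to the covariance matrix $\Gamma$ of $Y$. It remains to show that $S_i-S_i^\Gamma=o_P(1)$ for each $i$.

Within a block, the entries of $\Theta=\Gamma-\Gamma^*$ are $O(m^{-1/3})$, and

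$$
[y_iy_jy_ky_l]_{\Gamma^*}-[y_iy_jy_ky_l]_\Gamma=\sum_{(6)}\Theta_{ij}[y_ky_l]_\Gamma+\sum_{(3)}\Theta_{ij}\Theta_{kl}.
$$

So $S_3-S_3^\Gamma$ has mean $O(m^{1/2-2/3})$ and variance $O(m^{-2/3})$.

Next, $S_2-S_2^\Gamma=\tau^{-1}\sum w_{ij}\Gamma_{ij}$. This is centered, with variance at most $C\max_{1\le h<J^2}\gamma(h)^2\to0$.

For $S_1$, we must show that $\gamma(h)=o(m^{-1/2})$ when $h_0<h\le h_0+J^2$. The Fourier coefficients of $\psi_h$ are nonnegative, sum to $\ell$, and vanish outside $p<|k|\le C\rho^{-1}\log m$. Now $1/f$ is a trigonometric polynomial of degree at most $p$, and $f=2-1/f+(f-1)^2/f$. Hence,

$$
\gamma(h)=\int\psi_h\,(f-1)^2/f .
$$

Put $g=f_\infty-1$, so that $|g|\le2\theta$. Since $f\in[1/K,2K]$,

$$
(f-1)^2/f=g^2+O\left(\theta^3+\theta|f-f_\infty|+|f-f_\infty|^2\right).
$$

The remainder contributes $O(\theta^3+\theta m^{-1/3}+m^{-2/3})=o(m^{-1/2})$ to $\gamma(h)$. The $k$th Fourier coefficient of $g^2$ is $\nu^2a^{|k|}\{|k|+1+2a^2/(1-a^2)\}$. Thus, $\int\psi_hg^2=O(\theta^2a^p\log m)$. This is $o(m^{-1/2})$ because $\theta a^p=O(m^{-1/2})$ and $\theta\log m\to0$. ∎

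**Proposition 2.** *There are a statistic $\hat S$ and an event $\mathcal E$, both invariant to seasonal means and scale, with the following properties.*

*(i) $P(\mathcal E)\to1$, and $\hat S-S\to0$ in $P$-probability.*

*(ii) For every $z$, $\limsup_N\sup_{Q\in H_0(p)}Q(\mathcal E\cap\{\hat S>z\})\le1-\Phi(z)$.*

*Proof.* Subtract the sample seasonal means from the series, and rescale the residuals to have mean square $1+\nu$. Let $\hat Y$ and $\hat S$ be computed from the result. By invariance, it suffices to consider an arbitrary sequence of null laws normalized as in Section A.4.

Since $T$ divides $\ell$, we have $\hat Y_j=\beta(Y_j-\bar Y)$, where $\beta=1+O_P(N^{-1/2})$ and $\bar Y=O_P(n^{-1/2})$. Expand $S(Y-y\mathbf 1)$ in powers of $y$. Given $\omega$, the linear coefficient is an odd polynomial in $Y$, and hence is centered. By the Gaussian Poincaré inequality, its conditional variance is at most $C(1+\|W\|_F^2)=O_P(1)$. The higher coefficients are $O_P(\sqrt n)$, as is the sum of the absolute values of the terms of $S$. Therefore,

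$$
\hat S-S=O_P\left(n^{-1/2}+\sqrt{n/N}\right)=o_P(1). \tag{16}
$$

We next construct an invariant estimator $\hat{\mathcal D}$ with

$$
\hat{\mathcal D}-\mathcal D(Q)=o_P(m^{-1/3}). \tag{17}
$$

If $\lambda_1=0$, replace $(1-h/n)\gamma(h)$ by $n^{-1}\sum_j\hat Y_j\hat Y_{j+h}$ in the definition of $\mathcal D$. Before standardization, each of these estimates is an unbiased Gaussian quadratic form with variance $O(1/n)$. Its eighth central moment is therefore $O(n^{-4})$, and a union bound makes the largest error $O_P(n^{-3/8})$. Standardization adds $O_P(n^{-1/2})$ uniformly in $h$. This gives (17).

If $\lambda_1>0$, put $H=\lceil\rho^{-1}\log^3m\rceil$ and replace $f$ by

$$
\hat f(x)=\sum_{|k|<2H}\min(1,2-|k|/H)\,\hat\gamma_X(k)\cos(kx).
$$

Here, $\hat\gamma_X(k)$ is the average of the $N-|k|$ lag $k$ products of the standardized series. Let $f_-=\inf f$. The series $f=f_-\sum_{j\ge0}(1-f_-/f)^j$ has ratio at most $1-1/K$, and its $j$th term has degree at most $jp$. Since $H\ge p\log^2m$, $f$ is uniformly within $o(1/m)$ of a trigonometric polynomial of degree $H$.

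The weights in $\hat f$ define the de la Vallée Poussin operator, which fixes such polynomials and has norm at most three on $L^\infty$. Before standardization, the bias of $\hat f(x)$ is thus $o(1/m)$. Moreover, $\hat f(x)$ is a quadratic form whose matrix has squared Frobenius norm $O(H/N)$, so its variance is $O(H/N)$. Removing seasonal means perturbs that matrix by one of rank at most $2T$ and squared Frobenius norm $O(H/N)$. This adds $O(H/N)$ to the mean squared error. Integrating over $x$ and rescaling by $\beta^2$ give $\|\hat f-f\|_\ell=O_P(m^{-1/2}\log^{3/2}m)$. So (17) again holds.

Set $\mathcal E=\{\hat{\mathcal D}\le m^{-1/3}\}$. Along null laws with $\mathcal D(Q)>2m^{-1/3}$, (17) gives $Q(\mathcal E)\to0$. Along the others, Lemma 8 and (16) apply. This proves (ii).

Since $\mathcal D(Q_p)=O(m^{-1/2})$, both statements in (i) hold with $Q_p$ in place of $P$. For any event $B$,

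$$
P(B)\log\{1/Q_p(B)\}\le\mathrm{KL}(P\|Q_p)+\log2,
$$

and the right side is bounded by Theorem 2. So $Q_p(B)\to0$ implies $P(B)\to0$, which proves (i). ∎

### A.6 A proof of Theorem 1

By passing to subsequences, we may assume that $R_N$ converges and that each $\Lambda_i$ has a limit in $[0,\infty]$. Let $\lambda=\lim\Lambda$. By Theorem 2, $Q_p\in H_0(p)$ for large $N$. Hence,

$$
R_N\ge1-\mathrm{TV}(P,Q_p), \tag{18}
$$

where $\mathrm{TV}$ is total variation distance. If $\lambda=0$, then Theorem 2 and Pinsker's inequality give $R_N\to1$.

Suppose that $0<\lambda<\infty$. Fix a large $J$, and pass to a further subsequence on which $E_PS\to\mu_J$. By Lemma 5, $\mu_J\to\lambda$ as $J\to\infty$. Consider the test that rejects on $\mathcal E\cap\{\hat S>\mu_J/2\}$. Lemma 7 and Proposition 2 give $\lim R_N\le2\Phi(-\mu_J/2)$. Letting $J\to\infty$ proves the upper bound.

For the lower bound, we show that $S$ carries nearly all of the divergence allowed by Theorem 2. By Lemmas 7 and 8, $S$ converges to $\mathrm N(\mu_J,1)$ under $P$ and to $\mathrm N(0,1)$ under $Q_p$. Partition the real line into finitely many nondegenerate intervals, so that the divergence between the discretized normal laws exceeds $\mu_J^2/2-1/J$. Let $B_i$ be the event that $S$ lies in the $i$th interval, and define

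$$
\tilde P=\sum_iP(B_i)\,Q_p(\,\cdot\mid B_i).
$$

By Theorem 2,

$$
\mathrm{KL}(P\|\tilde P)=\mathrm{KL}(P\|Q_p)-\sum_iP(B_i)\log\frac{P(B_i)}{Q_p(B_i)}\le\frac{\lambda^2-\mu_J^2}{2}+\frac1J+o(1).
$$

Also,

$$
\mathrm{TV}(\tilde P,Q_p)=\frac12\sum_i|P(B_i)-Q_p(B_i)|\le2\Phi(\mu_J/2)-1+o(1).
$$

Apply Pinsker's inequality to the first bound, combine the two by the triangle inequality, and let $J\to\infty$. By (18), $\lim R_N\ge2\Phi(-\lambda/2)$.

Finally, suppose that $\lambda=\infty$. Fix $b>0$ and keep only the first $N'=\lfloor Nb^2/\Lambda^2\rfloor$ observations. Since eventually $\Lambda^2\le2m\theta^2$, we have $N'\rho\ge b^2/(2\theta^2)-1\to\infty$. The value of $\Lambda$ for this shorter record tends to $b$. The previous case gives $\lim R_N\le2\Phi(-b/2)$. Since $b$ is arbitrary, $R_N\to0$. ∎
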